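\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\resultlabel}[2]{\par\medskip\noindent\textbf{#1 (#2).}\ }
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\numberwithin{equation}{section}

\title{\bfseries The Inverse Problem for the Price of Architecture\\[4pt]
\large Every Exponent Occurs, and Hidden States Can Replace Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
How quickly can extra hidden states lower the dissipation needed to generate a fixed signal? Let $V_n(P)$ be the least entropy production of a continuous-time Markov chain with at most $n$ states whose observed path law is exactly $P$. We show that the approach of $V_n$ to its limit has no universal form. Take any $\sigma_0\ge0$ and any positive sequence $\psi_n$ whose decay, between any two scales, is bounded above and below by fixed negative powers. We construct a law $P$, generated by a finite chain of finite entropy production, with $V_n(P)-\sigma_0\asymp\psi_n$ for large $n$. The finite observation alphabet and the implied constants depend on these data. Thus every architecture exponent $\alpha>0$ occurs, and some laws have no exponent. For $\sigma_0=0$, every finite machine dissipates but the dissipation tends to zero with size. This realizes the complexity-assisted approach to reversibility, a regime that Aznagulov defined and left open. The proof turns a contracting, piecewise-affine random recursion into an observed law whose least dissipation is the square of a discretization error of the recursion, up to constant factors in cost and size. The uniform distribution on a $d$-dimensional cube gives $V_n\asymp n^{-4/d}$. Exponential and stretched-exponential decays occur as well. The lower bounds allow arbitrary graphs and rates, and the matching machines have bounded rates.
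\end{abstract}

\section{The question: which phase diagrams exist?}

Many Markov machines generate the same stationary signal, and a large one may dissipate less than a small one. Aznagulov \cite{Az} made this a design problem by charging a price $\kappa$ for each state. The optimal total cost
\[
G_\kappa(P)=\min_n\,[V_n(P)+\kappa n],
\]
viewed as a function of $\kappa$, is the \emph{architecture phase diagram} of $P$. He distinguishes three scenarios as $\kappa\downarrow0$. The selected size may stop growing. It may diverge while the dissipation falls to a positive floor. Or it may diverge while the dissipation falls to zero. He excludes the third scenario for a family of renewal laws, and he works out what a scaling law $V_n-V_\infty\sim An^{-\alpha}$ would imply. That paper places no law in the second or third scenario and determines no exponent.

We ask the inverse question. Given a curve, is it the phase diagram of some signal? The question has content because the signal must itself come from a finite machine of finite entropy production. It is then described by finitely many real numbers, and one might expect its asymptotics to fall into a few universality classes. We show that they do not. Within the range of power laws, the curve can be prescribed freely up to constant factors.

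Minimizing entropy production over hidden models is an established method of thermodynamic inference \cite{Ehrich,SD,NGB}. Hidden states are also a known resource for implementing a stochastic map with time-dependent rates \cite{OKW}. The closest asymptotic result is a second paper of Aznagulov \cite{AzRelax}. There a reversible $N$-state chain must reproduce two relaxation modes inside a prescribed convex region, and for a parabolic region its variance falls short of the optimum by order $N^{-2}$. In our setting no region is prescribed, the entire path law must be matched, and the quantity estimated is the entropy production.

The results are as follows.

\begin{center}
\begin{tabular}{@{}p{0.46\textwidth}p{0.48\textwidth}@{}}
\toprule
\textbf{Question} & \textbf{Answer} \\
\midrule
Can dissipation tend to zero with size although every finite machine dissipates? &
Yes, for example at the rate $n^{-4/d}$ for each integer $d\ge1$ (Corollary A.1). \\[4pt]
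Which exponents $\alpha$ occur? &
Every $\alpha>0$, above every floor $\sigma_0\ge0$ (Theorem B). \\[4pt]
Must an exponent exist? &
No. The lower and upper exponents can differ (Theorem B), and the decay can beat every power (Theorem C). \\[4pt]
Which phase diagrams occur near zero price? &
Up to constants, every one whose scaling lies between two powers with exponents in $(0,1)$ (Corollary B.1). \\[4pt]
Can the decay be slower than every power? &
We do not know. \\
\bottomrule
\end{tabular}
\end{center}

\section{Definitions and plan of the proofs}

We use the conventions of \cite{Az}. A \emph{realization} of a stationary law $P$ on a finite alphabet is a finite irreducible generator $Q$, with a deterministic labelling of its states, whose stationary label process has law $P$. With stationary distribution $\pi$ and fluxes $F_{xx'}=\pi_xQ_{xx'}$, its entropy production is
\[
\sigma(Q)=\sum_{x<x'}(F_{xx'}-F_{x'x})\log\frac{F_{xx'}}{F_{x'x}}\in[0,\infty].
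\]
Let $V_n(P)$ be the infimum of $\sigma$ over realizations with at most $n$ states, and let $V_\infty=\inf_nV_n$. We call $P$ a \emph{finite-cost law} if $V_\infty(P)<\infty$. We write $n_\kappa$ for any minimizer in the definition of $G_\kappa$. The notation $f\asymp g$ means that $f/g$ stays between two positive constants for all large $n$, or for all small $\kappa$. Constants $C$ may change from line to line. They may depend on the law under construction, but never on $n$ or on a realization.

\paragraph{Random recursions.} Let $\mathcal D$ be a compact box in a Euclidean space. Let $g_b:\mathcal D\to\mathcal D$, $b\in\mathcal B$, be finitely many $C^2$ maps, chosen with probabilities $p_b>0$. We call $b$ the \emph{coin}. One step of the recursion sends a distribution $\nu$ to $\K\nu=\sum_bp_b\,(g_b)_\#\nu$. The recursion is \emph{admissible} if two conditions hold.
\begin{enumerate}[label=(H\arabic*)]
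\item $\gamma^2:=\sum_bp_b\operatorname{Lip}(g_b)^2<1$. Then $\K$ contracts the Wasserstein distance $W_2$ by the factor $\gamma$, and it has a unique fixed point $\mu$.
\item The measure $\mu$ is carried by a finite union $\Xi$ of disjoint compact convex polytopes $\Xi_a\subset\mathcal D$. Each $g_b$ is affine on each $\Xi_a$. An affine function that vanishes $\mu$-almost everywhere on $\Xi_a$ vanishes on all of $\Xi_a$.
\end{enumerate}

\paragraph{The discretization error.} The \emph{drift} of a pair of random vectors $(X,Y)$ is
\[
\E\big|\E[Y-X\mid X]\big|+\E\big|\E[Y-X\mid Y]\big|.
\]
Let $\Delta(\nu,\nu')$ be the infimum of the drift over couplings of $\nu$ and $\nu'$. This is a two-sided version of a barycentric transport cost \cite{GRST}. Define
\[
\eta_n=\inf\{\Delta(\K\nu,\nu):\ \nu\text{ is a probability measure on at most $n$ points of }\Xi\}.
\]
It measures how nearly stationary an $n$-point distribution can be.

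Theorem A converts $\eta_n$ into entropy production. Theorems B and C then choose the recursion. The numbered results they rely on are proved in \S\ref{sec:tech}.

\section{Dissipation as a squared discretization error}

\resultlabel{Theorem A}{from a recursion to an observed law}
For every admissible recursion there are a time-symmetric finite-cost law $P$ on a finite alphabet and positive integers $C,n_0$ such that
\begin{equation*}
V_n(P)\ge C^{-1}\eta_n^2\quad(n\ge1),\qquad\qquad V_{Cn}(P)\le C\,\eta_n^2\quad(n\ge n_0). \tag{A.1}
\end{equation*}
In particular $V_\infty(P)=0$. The upper bound holds even among machines in which every state has exit rate one and every jump is visible.

\begin{proof}
The law is defined in \S\ref{ss:law}. The two inequalities are Propositions 4 and 5. Lemma 1(d) gives $\eta_n\to0$, so Proposition 5 applies for all large $n$. Hence $P$ has finite cost and $V_\infty(P)=0$.
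\end{proof}

\paragraph{How the law works.} The signal is produced by an equilibrium machine on a general state space, which walks on a visible triangle and occasionally exits to one of several visible ports. In one layer of this machine, a clockwise step advances the recursion and a counterclockwise step runs it backwards. Random signs mask the hidden point, so that the observed law has a finite-dimensional linear description.

The port probabilities of any competing machine must be nonnegative. They are chosen so that this forces the states of a machine of cost $\sigma$ to encode points of $\Xi$, and its transitions to imitate the recursion, with errors $O(\sqrt\sigma)$. Conversely, a discretization with error $\eta$ can be made exact by thermodynamic forces of size $O(\eta)$, and these cost $O(\eta^2)$.

For the first example, let $U_k$ be the uniform distribution on the centres of the $2^{dk}$ dyadic subcubes of $[-1,1]^d$ of side $2^{1-k}$.

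\resultlabel{Corollary A.1}{complexity-assisted reversibility with a sharp rate}
For each integer $d\ge1$ there is a time-symmetric finite-cost law with $V_n(P)\asymp n^{-4/d}$. In particular $V_n(P)>0$ for every $n$, while $V_\infty(P)=0$.

\begin{proof}
Take $\Xi=\mathcal D=[-1,1]^d$ and $g_b(\xi)=(\xi+b)/2$, with $b$ uniform on $\{\pm1\}^d$. This recursion is admissible and $\mu$ is uniform. Since $\K U_k=U_{k+1}$, Lemma 2 gives $\eta_n\le Cn^{-2/d}$. On the other hand, $n$ balls of radius $C^{-1}n^{-1/d}$ cover at most half of the cube. Hence $W_2(\nu,\mu)^2\ge C^{-1}n^{-2/d}$ for every $n$-point $\nu$, and Lemma 1(d) gives $\eta_n\ge C^{-1}n^{-2/d}$. Apply Theorem A.
\end{proof}

\section{Prescribing the cost profile and the phase diagram}

Call a positive sequence $(\psi_n)$ \emph{regular} if there are $0<\alpha_1\le\alpha_2<\infty$ and $C_0\ge1$ with
\begin{equation*}
C_0^{-1}\Big(\frac n{n'}\Big)^{\alpha_2}\ \le\ \frac{\psi_{n'}}{\psi_n}\ \le\ C_0\Big(\frac n{n'}\Big)^{\alpha_1}\qquad(n\le n'). \tag{B.1}
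\end{equation*}
Examples are $n^{-\alpha}(\log 2n)^\beta$ for any $\alpha>0$ and any real $\beta$.

\resultlabel{Theorem B}{every regular profile occurs}
For every regular sequence $(\psi_n)$ and every $\sigma_0\ge0$ there is a finite-cost law $P$ on a finite alphabet with
\[
V_\infty(P)=\sigma_0,\qquad V_n(P)-\sigma_0\asymp\psi_n .
\]
If $\sigma_0=0$, the law can be taken time-symmetric.

\begin{proof}[Proof, step 1: a recursion that reads a schedule]
By Lemma 6 it suffices to treat $\sigma_0=0$. Changing $n$ by a bounded factor changes $\psi_n$ by a bounded factor. By Theorem A it therefore suffices to find an admissible recursion with $\eta_n\asymp\sqrt{\psi_n}$.

Fix smooth functions $\varphi:[-1,2]\to[-1,2]$ and $\chi:[-1,2]\to[0,1]$ with
\[
(\varphi(\zeta),\chi(\zeta))=(3\zeta,0)\ \text{ on }[0,\tfrac13],\qquad
(\varphi(\zeta),\chi(\zeta))=(3\zeta-2,1)\ \text{ on }[\tfrac23,1].
\]
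Given digits $a_0,a_1,\ldots\in\{0,1\}$, put $\zeta_j=\sum_{i\ge0}2a_{j+i}3^{-i-1}$. Then $\varphi(\zeta_j)=\zeta_{j+1}$ and $\chi(\zeta_j)=a_j$. On $\mathcal D=[-1,2]\times[-1,1]^d$ consider the maps
\begin{equation*}
g_{\rm reset}(\zeta,x)=(\zeta_0,0),\qquad
g_b(\zeta,x)=\Big(\varphi(\zeta),\ x+\tfrac12\chi(\zeta)(b-x)\Big),\quad b\in\{\pm1\}^d. \tag{B.2}
\end{equation*}
There is an absolute constant $L\ge2$ with $\operatorname{Lip}(g_b)\le L\sqrt d$. Put $\rho=1/(2L^2d)\le1/8$. Give the reset probability $1-\rho$ and each other map probability $\rho2^{-d}$. Then (H1) holds, and the stationary measure is
\begin{equation*}
\mu=\sum_{j\ge0}(1-\rho)\rho^j\,\delta_{\zeta_j}\otimes U_{k(j)},\qquad k(j)=a_0+\dots+a_{j-1}. \tag{B.3}
\end{equation*}
We call the $j$th term \emph{level} $j$. The digits decide at which levels the grid is refined.
\end{proof}

\begin{proof}[Step 2: choose the schedule]
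Fix $d$ so large that $4\sqrt{C_0}\,2^{-d\alpha_1/2}\le\rho^2$. This is possible because $\rho$ decreases only like $1/d$. Define
\[
j_k=\Big\lfloor\log_\rho\Big(4^k\sqrt{\psi_{2^{dk}}/\psi_1}\Big)\Big\rfloor .
\]
Then $j_0=0$, and (B.1) gives $2\le j_{k+1}-j_k\le C$. Set $a_j=1$ exactly when $j+1\in\{j_1,j_2,\dots\}$. Then $k(j_k)=k$ and
\begin{equation*}
\rho^{j_k}4^{-k}\asymp\sqrt{\psi_{2^{dk}}}. \tag{B.4}
\end{equation*}
For $a\in\{0,1\}$ let $\Xi_a=I_a\times[-1,1]^d$, where $I_a$ is the closed convex hull of $\{\zeta_j:a_j=a\}$. Both digits occur infinitely often, so each $\Xi_a$ contains a level with $k(j)\ge1$. An affine function vanishing on that level does not depend on $x$. If it vanishes on all levels in $\Xi_a$, it therefore vanishes on $\Xi_a$. This proves (H2).
\end{proof}

\begin{proof}[Step 3: few points leave a large error]
Suppose $\nu$ has at most $2^{dk}/2$ atoms. At least half of the open dyadic cubes of side $2^{1-k}$ contain the $x$-coordinate of no atom. Level $j_k$ alone then gives
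\[
W_2(\nu,\mu)^2\ge\tfrac12(1-\rho)\rho^{j_k}4^{-k}.
\]
Lemma 1(d) and (B.4) yield $\eta_n\ge C^{-1}\sqrt{\psi_n}$.
\end{proof}

\begin{proof}[Step 4: a matching discretization]
Fix $k$ and put $J=j_k$. We keep the levels up to $J$ and coarsen the next $k$ levels gradually. Let $l_j=k(j)$ for $j\le J$ and $l_{J+i}=k-i$ for $1\le i\le k$, and set
\[
\nu=\rho^{J+k+1}\delta_{(\zeta_0,0)}+\sum_{j=0}^{J+k}(1-\rho)\rho^j\,\delta_{\zeta_j}\otimes U_{l_j}.
\]
The gaps between consecutive refinement levels are bounded, so $\nu$ has at most $C2^{dk}$ atoms.

Apart from mass $O(\rho^{J+k+1})$, the measures $\K\nu$ and $\nu$ have the same level weights and agree on levels $0,\dots,J$. On level $J+i$, the measure $\nu$ carries $U_{k-i}$, while $\K\nu$ carries $U_{k-i+1}$ or $U_{k-i+2}$. Lemmas 1(a) and 2, together with $\rho\le1/8$, give
\[
\Delta(\K\nu,\nu)\le C\sum_{i=1}^k\rho^{J+i}4^{-(k-i)}+C\rho^{J+k+1}\le C\rho^J4^{-k}.
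\]
By (B.4), $\eta_n\le C\sqrt{\psi_n}$.
\end{proof}

The same result can be stated in terms of the price.

\resultlabel{Corollary B.1}{every regular phase diagram occurs}
Let $\sigma_0\ge0$. Let $H:(0,1]\to(0,\infty)$ satisfy
\[
C^{-1}\lambda^{\theta_2}\le\frac{H(\lambda\kappa)}{H(\kappa)}\le C\lambda^{\theta_1}\qquad(0<\lambda,\kappa\le1)
\]
for some $0<\theta_1\le\theta_2<1$. Then some finite-cost law has, as $\kappa\downarrow0$,
\[
G_\kappa(P)-\sigma_0\asymp H(\kappa),\qquad n_\kappa\asymp H(\kappa)/\kappa .
\]

\begin{proof}
Put $\bar n(\kappa)=H(\kappa)/\kappa$. Up to constants, $\bar n(\lambda\kappa)/\bar n(\kappa)$ lies between two negative powers of $\lambda$. Let $\kappa_n$ be the largest $\kappa\in\{1,\frac12,\frac14,\dots\}$ with $\bar n(\kappa)\ge n$. Then $\bar n(\kappa_n)\asymp n$, the sequence $\psi_n=H(\kappa_n)$ is regular, and $\psi_{\lceil\bar n(\kappa)\rceil}\asymp H(\kappa)$. Take $P$ from Theorem B.

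The choice $n=\lceil\bar n(\kappa)\rceil$ shows that $G_\kappa-\sigma_0\le CH(\kappa)$. Hence $\kappa n_\kappa\le CH(\kappa)$ and $\psi_{n_\kappa}\le CH(\kappa)$. The first inequality gives $n_\kappa\le C\bar n(\kappa)$. The second, with (B.1), gives $n_\kappa\ge C^{-1}\bar n(\kappa)$. Finally, $G_\kappa-\sigma_0\ge\kappa n_\kappa$.
\end{proof}

\section{Decay faster than every power}

A finite machine may come very close to equilibrium with few states and still never reach it.

\resultlabel{Theorem C}{exponential and stretched-exponential profiles}
For every $0<\beta\le1$ there is a time-symmetric finite-cost law with
\[
\log\frac1{V_n(P)}\asymp n^\beta,\qquad G_\kappa(P)\asymp\kappa\Big(\log\frac1\kappa\Big)^{1/\beta}.
\]

\begin{proof}
Use (B.2) with $d=1$. Add a coordinate in $[0,1]$ that the reset sends to $1$ and the other maps halve. Condition (H1) still holds, and the new coordinate equals $2^{-j}$ on level $j$. Choose the digits so that
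\[
k(j)=\big\lfloor\min\{j,\ (\beta^{-1}-1)\log_2(1+j)\}\big\rfloor .
\]
This is possible because the minimum is nondecreasing and $1$-Lipschitz in $j$. For (H2), take the two boxes on which $\zeta\in[0,\frac13]$ and $\zeta\in[\frac23,1]$. Intersect each with the affine hull of the atoms of $\mu$ that it contains, and omit it if it contains none.

Levels $0,\dots,J$ have $n_J\asymp J^{1/\beta}$ atoms in total. Moving all deeper mass to level $0$ shows that $\eta_{n_J}\le C\rho^J$. These $n_J$ atoms are $2^{-J}$-separated, and each has mass at least $(1-\rho)(\rho/2)^J$. A measure with fewer atoms misses the open ball of radius $2^{-J-1}$ around one of them. By Lemma 1(d), $\eta_n\ge C^{-1}(\rho/8)^J$ for $n<n_J$. Thus $\log(1/\eta_n)\asymp n^\beta$, and Theorem A gives the first assertion.

For the second, take $C$ large and $\kappa$ small. Then $V_n\le\kappa$ when $n^\beta\ge C\log(1/\kappa)$, and $V_n\ge\sqrt\kappa$ when $n^\beta\le C^{-1}\log(1/\kappa)$.
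\end{proof}

\section{What the exponent measures, and what is still unknown}

Both divergent scenarios of \cite{Az} occur, and the floor places no restriction on the exponent. For the laws of Theorem A, all dissipation is due to the finiteness of the state space, since an equilibrium process on a general state space generates the same signal. In Corollary A.1 the exponent records the dimension of that space. It equals $4/d$ because a mesh of width $h\asymp n^{-1/d}$ has drift $h^2$ after unbiased rounding, and the dissipation is quadratic in the drift.

In general there need be no exponent. Let $\log\psi_n$ be a piecewise linear function of $\log n$, with slopes alternating between $-\alpha_1$ and $-\alpha_2$ on intervals of rapidly growing length. Theorem B gives a law with
\[
\liminf_n\frac{\log(1/V_n)}{\log n}=\alpha_1,\qquad \limsup_n\frac{\log(1/V_n)}{\log n}=\alpha_2,
\]
for any prescribed $0<\alpha_1<\alpha_2<\infty$. A power law seen over many scales therefore need not persist. Inferring the asymptotic regime from finitely many pieces of the phase diagram, as proposed in \cite{Az}, requires further information about the law.

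The results have three limitations. First, they determine orders of magnitude and not leading constants. Second, the alphabets are large and depend on the recursion. We make no claim about binary signals, or about the renewal family of \cite{Az}. Third, Lemma 1(d) shows that every law from Theorem A has at least polynomial decay. Whether $V_n-V_\infty$ can decay more slowly than every power for some finite-cost law is left open.

\section{Technical proofs}\label{sec:tech}

Sections \ref{ss:drift} and \ref{ss:tests} prepare the geometry. Section \ref{ss:law} defines the law, and \S\S\ref{ss:lower}--\ref{ss:upper} prove the two halves of Theorem A. Section \ref{ss:floor} adds a floor.

\subsection{The drift distance}\label{ss:drift}

\resultlabel{Lemma 1}{basic properties}
The following hold for probability measures on $\mathcal D$.
\begin{enumerate}[label=(\alph*)]
\item $\Delta$ is symmetric and jointly convex, and it satisfies the triangle inequality. Moreover $\Delta(\nu,\nu')\le2W_1(\nu,\nu')\le C\|\nu-\nu'\|_{\rm TV}$.
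\item $W_2(\nu,\nu')^2\le C\Delta(\nu,\nu')$.
\item For a $C^2$ map $g$, both $\Delta(g_\#\nu,g_\#\nu')$ and $|\int g\,d(\nu-\nu')|$ are at most
\[
C\big(\|\nabla g\|_\infty+\|\nabla^2g\|_\infty\big)\Delta(\nu,\nu').
\]
\item For an admissible recursion and a $C^2$ function $f$,
\[
W_2(\nu,\mu)^2\le C\Delta(\K\nu,\nu),\qquad\Big|\int f\,d(\nu-\mu)\Big|\le C_f\,\Delta(\K\nu,\nu).
\]
Also $\eta_n\le Cn^{-1/\dim\mathcal D}$.
\end{enumerate}

\begin{proof}
(a) By Jensen's inequality, each term of the drift can only increase when its conditioning $\sigma$-field is enlarged. We use this repeatedly. It gives $\Delta\le2W_1$. It also gives convexity: mix the couplings and condition on the component as well. For the triangle inequality, glue two couplings into a Markov chain $X,Y,Z$. Then $\E[Z-Y\mid X]=\E[\E[Z-Y\mid Y]\mid X]$, and the same holds with $X$ and $Z$ exchanged.

(b) Every coupling satisfies
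\[
\E|Y-X|^2=\E\big[Y\cdot\E[Y-X\mid Y]\big]-\E\big[X\cdot\E[Y-X\mid X]\big],
\]
which is at most $C$ times its drift.

(c) Taylor's formula gives
\[
\big|\E[g(Y)-g(X)\mid X]\big|\le\|\nabla g\|_\infty\big|\E[Y-X\mid X]\big|+\|\nabla^2g\|_\infty\,\E[|Y-X|^2\mid X].
\]
Take expectations, use the proof of (b), and argue symmetrically for $Y$.

(d) Contraction gives $W_2(\nu,\mu)\le W_2(\K\nu,\nu)/(1-\gamma)$, so the first bound follows from (b). For the second, put $f_0=f$ and $f_{k+1}=\sum_bp_b\,f_k\circ g_b$. Then
\[
\|\nabla f_{k+1}\|_\infty\le\gamma\|\nabla f_k\|_\infty,\qquad
\|\nabla^2f_{k+1}\|_\infty\le\gamma^2\|\nabla^2f_k\|_\infty+C\|\nabla f_k\|_\infty .
\]
Both sequences of norms are summable. Apply (c) to each term of
\[
\int f\,d(\nu-\mu)=\sum_{k\ge0}\int f_k\,d(\nu-\K\nu).
\]
Finally, $\Delta(\K\nu,\nu)\le4W_2(\nu,\mu)$. Projecting $\mu$ onto an $n$-point net of $\Xi$ gives the bound on $\eta_n$.
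\end{proof}

\resultlabel{Lemma 2}{consecutive grids are close to second order}
$\Delta(U_{l+1},U_l)\le C_d\,4^{-l}$ for all $l\ge0$.

\begin{proof}
Let $d=1$, and let $h=2^{1-l}$ be the coarse spacing. The fine points are $x\pm h/4$, with $x$ coarse. Send $x\pm h/4$ to $x$ with probability $3/4$ and to $x\pm h$ with probability $1/4$. As an exception, send the two outermost fine points to their nearest coarse points. The resulting coarse distribution is uniform. The conditional mean displacement vanishes at every fine or coarse point except the outermost ones. These have mass $O(h)$ and displacement $O(h)$. For general $d$, couple the coordinates independently.
\end{proof}

\subsection{Linear inequalities that confine a distribution}\label{ss:tests}

We use Hoffman's bound \cite{Hoffman}: if finitely many affine inequalities define a nonempty set, then the distance of any point from that set is at most a constant times its largest violation.

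\resultlabel{Lemma 3}{confining tests}
Let $Z$ be a union of finitely many, and at least two, nonempty compact convex polytopes $Z_k$ in a finite-dimensional affine space. Let $c$ be an affine map into a Euclidean space that takes a constant value $c_k$ on each $Z_k$. Suppose the $c_k$ are distinct and $|c_k|^2=3$. Then there are affine functions $\ell_1,\dots,\ell_I$ such that:
\begin{enumerate}[label=(\alph*)]
\item each $\ell_i$ is nonnegative on $Z$, and strictly positive on every $Z_k$ with at most one exception;
\item the set $\mathcal C=\{v:\ell_i(v)\ge0\text{ for all }i\}$ is bounded, and
\begin{equation}\label{eq:confine}
\operatorname{dist}(v,Z)\le C\big(3-|c(v)|^2\big)\qquad(v\in\mathcal C).
\end{equation}
\end{enumerate}

\begin{proof}
We first choose inequalities in the variable $c$. For $l\ne k$ we have $c_k\cdot(c_l-c_k)<0$. Hence there are $\alpha>0$ and polyhedral cones $D_k$ such that $D_k$ contains these differences in its interior and $c_k\cdot w\le-\alpha|w|$ on $D_k$. Impose the facet inequalities of every $c_k+D_k$. For $w\in D_k$ with $|w|\le\alpha$,
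\begin{equation}\label{eq:local}
3-|c_k+w|^2\ge\alpha|w|.
\end{equation}
Now let $q$ be a point of the sphere $|q|^2=3$ at distance at least $\alpha$ from all $c_k$. The inequality $q\cdot c\le3-\alpha^2/4$ holds strictly at every $c_k$ and fails near $q$. By compactness, finitely many such inequalities exclude all these points. Impose them too.

The resulting polyhedron meets the sphere only at the $c_k$, and it contains a point of the open ball, namely the midpoint of two of them. If it also contained a point outside the closed ball, the segment joining the two would leave the ball at some $c_k$, contrary to \eqref{eq:local}. So it lies in the ball. By \eqref{eq:local} and compactness, it satisfies $\min_k|c-c_k|\le C(3-|c|^2)$.

Next describe each $Z_k$ by finitely many affine inequalities $\lambda(v)\ge0$. For each of them impose
\[
\lambda(v)+M\big(3-c_k\cdot c(v)\big)\ge0,
\]
with $M$ so large that the left side is strictly positive on all the other polytopes. Every inequality imposed satisfies (a). On $\mathcal C$ we have $\lambda(v)\ge-\sqrt3M|c(v)-c_k|$. Hoffman's bound gives $\operatorname{dist}(v,Z_k)\le C|c(v)-c_k|$ for each $k$, and (b) follows.
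\end{proof}

\subsection{The observed law}\label{ss:law}

Fix an admissible recursion.

\paragraph{Masking the recursion.} Let $\Omega=\Xi\times\mathcal B\times\{\pm1\}^2$, with points $\omega=(\xi,b,s,t)$. Give it the product of $\mu$, $p$ and two fair signs. Let $K_+$ be the Markov kernel
\[
(\xi,b,s,t)\longmapsto(g_b(\xi),\,b',\,t,\,t'),
\]
where $b'$ is a fresh coin and $t'$ a fresh sign. It is defined almost everywhere and preserves the measure. Let $K_-$ be its time reversal. Write $\hat\xi=(1,\xi)$, and let $\mathbf e_a$ be the unit vector indexed by the piece $\Xi_a$ that contains $\xi$. Define a vector with four blocks,
\[
\Phi(\omega)=\Big(1,\ \ st\,\mathbf e_a,\ \ \big(s\mathbf 1_{b=j}\,\hat\xi\,\big)_{j\in\mathcal B},\ \ t\,\widehat{g_b(\xi)}\Big).
\]
In a forward step, the fresh sign averages the second and fourth blocks to zero. In a backward step, the earlier value of $s$ is an independent fair sign, which averages the second and third blocks to zero. Therefore $K_\pm\Phi=A_\pm\Phi$ almost everywhere, where
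\begin{equation}\label{eq:A}
\begin{aligned}
A_+(\phi_0,\phi_1,\phi_2,\phi_3)&=\big(\phi_0,\,0,\,(p_j\phi_3)_j,\,0\big),\\
A_-(\phi_0,\phi_1,\phi_2,\phi_3)&=\big(\phi_0,\,0,\,0,\,\textstyle\sum_j\phi_{2,j}\big).
\end{aligned}
\end{equation}
Let $\mathcal H=\operatorname{span}\Phi(\Omega)$. By (H2), $\Sigma=\E\,\Phi\Phi^\top$ is positive definite on $\mathcal H$. Consequently $A_\pm$ preserve $\mathcal H$, and we regard them as operators on it. The kernels $K_\pm$ are adjoint, so $A_+\Sigma=\Sigma A_-^\top$.

\paragraph{Adding a background.} We take five copies of $\Omega$, called layers, with these parameters and weights:
\[
\begin{array}{c|c|cc}
 & \text{signal layer} & \multicolumn{2}{c}{\text{four background layers}}\\ \hline
(r,\tau) & (1,0) & (\tfrac12,\pm\tfrac32) & (-\tfrac12,\pm\tfrac32)\\[2pt]
\text{weight of each layer} & \tfrac12 & \tfrac3{16} & \tfrac1{16}
\end{array}
\]
The background will absorb the errors of a finite approximation. Let $\mathcal X$ be the union of the layers and $m$ the resulting probability measure. For $x=(r,\tau,\omega)\in\mathcal X$ put $u=1-r$ and
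\[
v(x)=\big(u,\ \tau,\ r\,\Phi(\omega)\big)\in\mathcal V:=\mathbb R^2\oplus\mathcal H .
\]
The linear functional $N(u,\tau,\phi)=u+\phi_0$ equals one at every $v(x)$. The weights make $u$, $\tau$ and $r$ orthogonal on the background, and
\[
\Gamma:=\int_{\rm background}vv^\top dm=\operatorname{diag}\big(\tfrac38,\ \tfrac98,\ \tfrac18\Sigma\big).
\]

Fix $0<\epsilon\le1/64$ so small that, for all $\omega,\omega'\in\Omega$,
\begin{equation}\label{eq:eps}
8\epsilon\,\big|\Phi(\omega')^\top\Sigma^{-1}A_\pm\Phi(\omega)\big|\le\tfrac1{24},\qquad
8\epsilon\,\|\Sigma^{-1}\|\,|\Phi(\omega)|\le\tfrac1{12}.
\end{equation}
Put $M_\pm(u,\tau,\phi)=(u/8,\,0,\,\epsilon A_\pm\phi)$. We define kernels $T_\pm$ on $\mathcal X$ with no transitions between signal and background. On the signal layer, $T_\pm=\epsilon K_\pm$. On the background, $T_\pm(x,dx')=k_\pm(x,x')\,m(dx')$, where
\[
k_\pm(x,x')=v(x')^\top\Gamma^{-1}M_\pm v(x)=\tfrac13uu'+8\epsilon\,rr'\,\Phi(\omega')^\top\Sigma^{-1}A_\pm\Phi(\omega)\ \ge\ \tfrac1{24}.
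\]
We have $k_+(x,x')=k_-(x',x)$. Thus $T_+$ and $T_-$ are adjoint in $L^2(m)$, and almost everywhere
\begin{equation}\label{eq:inter}
T_\pm v=M_\pm v .
\end{equation}

\paragraph{The ports.} The set $Z=v(\mathcal X)$ is a finite union of polytopes, one for each choice of a layer and of $(a,b,s,t)$. Call them \emph{cells}. The vector
\[
c(v)=(\tau,\ rst\,\mathbf e_a,\ rs\,\mathbf e_b,\ rt)
\]
consists of coordinates of $v$. It is constant on cells and has $|c|^2=\tau^2+3r^2=3$. It also determines the cell, because $\tau$ gives $|r|$ and the product of the other three nonzero entries has the sign of $r$.

Apply Lemma 3 in the hyperplane $\{N=1\}$, and extend $\ell_1,\dots,\ell_I$ linearly to $\mathcal V$. Rescale them so that their sum is at most $1/4$ on $Z$. Define $\ell_0$ by
\begin{equation}\label{eq:total}
N\circ M_++N\circ M_-+\sum_{i=0}^I\ell_i=N .
\end{equation}
On $Z$ we have $\ell_0\ge\frac34-\frac u4-2\epsilon r\ge\frac14$. We shall need two nondegeneracy facts.
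\begin{enumerate}[label=(N\arabic*)]
\item \emph{The $\ell_i$ span the dual of $\mathcal V$.} Suppose they all vanish at some $w\ne0$, and choose $z\in Z$ not proportional to $w$. The points $(z+\lambda w)/(1+\lambda N(w))$ with positive denominator then form an unbounded subset of $\mathcal C$, a contradiction.
\item \emph{Each matrix $\int\ell_i(v)\,vv^\top dm$ is positive definite.} By Lemma 3(a), it suffices to consider a linear functional $\lambda_1u+\lambda_2\tau+r\,\lambda_3\cdot\Phi$, with $\lambda_3\in\mathcal H$, that vanishes almost everywhere outside one cell. For some $\omega$ it vanishes in all five layers, which forces $\lambda_1=\lambda_2=0$. For almost every $\omega$ it vanishes in some layer, which forces $\lambda_3=0$.
\end{enumerate}

\paragraph{The process.} Put $\bar v_i=\int\ell_i(v)\,v\,dm$. Consider the jump process on $(\mathbb Z_3\times\mathcal X)\cup\{o_0,\dots,o_I\}$ with rates
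\begin{gather*}
(y,x)\to(y\pm1,dx'):\ \ T_\pm(x,dx'),\qquad\quad
(y,x)\to o_i:\ \ \ell_i(v(x)),\\
o_i\to(y,dx):\ \ \frac{\ell_i(v(x))\,m(dx)}{3N(\bar v_i)} .
\end{gather*}
The observer sees the site $y$ or the port $o_i$. By \eqref{eq:inter} and \eqref{eq:total}, all exit rates equal one, and every jump is visible. The process is reversible for the measure that equals $m$ at each site and gives mass $3N(\bar v_i)$ to $o_i$. \emph{Let $P$ be its stationary observed law}, and let $\varrho>0$ be the probability of each site under $P$. Reversibility makes $P$ time-symmetric.

Start from $o_i$. The probability of entering a given site, making steps in directions $d_1,\dots,d_k\in\{+,-\}$, and then exiting to $o_j$ is
\begin{equation}\label{eq:passage}
\frac{\ell_j(M_{d_k}\cdots M_{d_1}\bar v_i)}{3N(\bar v_i)} .
\end{equation}
The process regenerates at the ports, and $\ell_0\ge1/4$ makes $o_0$ positive recurrent. So these probabilities and the unit exit rates determine $P$.

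\subsection{A cheap machine contains a good discretization}\label{ss:lower}

\resultlabel{Proposition 4}{lower bound for arbitrary graphs and rates}
Every realization of $P$ with at most $n$ states satisfies $\eta_n\le C\sqrt{\sigma}$.

\medskip
Since $\eta_n$ is bounded, we may assume that $\sigma$ is below a small fixed constant. In this subsection $x,x'$ denote states of the given realization. The symbol $\approx$ means equality up to $O(\sqrt\sigma)$ in the norm indicated.

\begin{proof}[Proof, step 1: the linear relations of the model nearly hold]
Fix a site $y$. We use the words $y$, $y\,o_i$ and $y\,(y\pm1)\,o_i$. To them we assign the functionals $\ell_w=N$, $\ell_i$ and $\ell_i\circ M_\pm$, respectively. Suppose $w$ has $k\le2$ transitions. Let $\mathcal E_w$ be the event that the observed path on $[0,k]$ spells $w$, with exactly one visible jump in each unit interval. For a state $x$ labelled $y$ put
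\[
f_w(x)=e^k\,\mathbb P_x(\mathcal E_w),\qquad f_w^*(x)=e^k\,\mathbb P_x^*(\mathcal E_w),
\]
where $\mathbb P^*$ refers to the time-reversed chain. These functions are bounded by $e^2$. In the reversible process of \S\ref{ss:law}, both would equal $\ell_w(v)$.

The past and the future are independent given the present state. Hence $\langle f^*_w,f_{w'}\rangle_\pi$ is a fixed multiple of the probability of an observed event, and it may be computed in that reversible process:
\begin{equation}\label{eq:gram}
\langle f_w^*,f_{w'}\rangle_\pi=\varrho\int\ell_w(v)\,\ell_{w'}(v)\,dm .
\end{equation}
On the window $[0,2]$, the path-space formula for entropy production \cite{Seifert} reads $\sum_x\pi_x\mathrm{KL}(\mathbb P_x\|\mathbb P_x^*)=2\sigma$. Pinsker's inequality therefore gives $f_w\approx f_w^*$ in $L^2(\pi)$.

Suppose $\sum_w\lambda_w\ell_w=0$ is a fixed linear relation. Put $f=\sum\lambda_wf_w$ and $f^*=\sum\lambda_wf_w^*$. By \eqref{eq:gram} these two functions are orthogonal, so
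\begin{equation}\label{eq:null}
\|f\|_\pi^2\le\|f-f^*\|_\pi^2=O(\sigma).
\end{equation}
By (N1), the map $v\mapsto(\ell_i(v))_i$ has a linear left inverse $\Lambda$. Define the uniformly bounded vectors $\hat v(x)=\Lambda\big((f_{yo_i}(x))_i\big)$. For each word, $f_w-\ell_w(\hat v)$ is a combination to which \eqref{eq:null} applies. Thus
\begin{equation}\label{eq:lin}
f_w\approx f_w^*\approx\ell_w(\hat v)\quad\text{in }L^2(\pi).
\end{equation}
Equation \eqref{eq:gram} also gives
\begin{equation}\label{eq:second}
\sum_{x\text{ labelled }y}\pi_x\,\hat v(x)\hat v(x)^\top\approx\varrho\int vv^\top dm .
\end{equation}
\end{proof}

\begin{proof}[Step 2: decode the states]
We have $f_y=1$ and $f_{yo_i}\ge0$. By \eqref{eq:lin} and Hoffman's bound, the projection $\check v$ of $\hat v$ onto $\mathcal C$ satisfies $\check v\approx\hat v$ in $L^2(\pi)$. By \eqref{eq:second}, the mean of $3-|c(\check v)|^2$ over the states labelled $y$ is $O(\sqrt\sigma)$. Let $z(x)$ be a point of $Z$ nearest to $\check v(x)$. Inequality \eqref{eq:confine} gives
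\begin{equation}\label{eq:decode}
z\approx\hat v\quad\text{in }L^1(\pi).
\end{equation}
Let $S_y$ be the set of states labelled $y$ for which $z(x)$ comes from the signal layer. Each of them determines a point $\omega\in\Omega$ through $z(x)=(0,0,\Phi(\omega))$. On $Z$, the indicator of the signal layer is the quadratic function $1-\frac49\tau^2$. So \eqref{eq:second} and \eqref{eq:decode} give $\pi(S_y)\approx\varrho/2$.
\end{proof}

\begin{proof}[Step 3: decode the transitions]
Let $x$ be labelled $y$ and $x'$ be labelled $y+1$. Define $F_y(x,x')$ as $e$ times the stationary probability of being at $x$ at time $0$ and at $x'$ at time $1$, with exactly one visible jump in between. Both marginals of $F_y$ are at most $e\pi$. The Markov property gives
\[
\sum_{x'}F_y(x,x')f_{(y+1)o_i}(x')=\pi_xf_{y(y+1)o_i}(x),\qquad
\sum_xF_y(x,x')f^*_{yo_i}(x)=\pi_{x'}f^*_{(y+1)yo_i}(x').
\]
Applying $\Lambda$, then \eqref{eq:lin} and \eqref{eq:decode}, we obtain
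\begin{equation}\label{eq:flux}
\begin{aligned}
\sum_x\Big|\sum_{x'}F_y(x,x')z(x')-\pi_xM_+z(x)\Big|&=O(\sqrt\sigma),\\
\sum_{x'}\Big|\sum_xF_y(x,x')z(x)-\pi_{x'}M_-z(x')\Big|&=O(\sqrt\sigma).
\end{aligned}
\end{equation}
The coordinate $u$ vanishes on the signal layer and is at least $1/2$ on the background. This coordinate of \eqref{eq:flux} shows that $F_y$ gives mass $O(\sqrt\sigma)$ to $S_y\times S_{y+1}^c$ and to $S_y^c\times S_{y+1}$. The coordinate $\phi_0$ then shows that the restriction of $F_y$ to $S_y\times S_{y+1}$ has marginals $\epsilon\pi|_{S_y}$ and $\epsilon\pi|_{S_{y+1}}$, up to $O(\sqrt\sigma)$ in total variation.

Normalize this restriction to a probability measure $\mathbb Q_y$. Its marginals are within $O(\sqrt\sigma)$ of $\pi(\cdot\mid S_y)$ and $\pi(\cdot\mid S_{y+1})$. Draw $(x,x')$ from $\mathbb Q_y$, and let $\omega=(\xi,b,s,t)$ and $\omega'=(\xi',b',s',t')$ be the decoded points. Then \eqref{eq:flux} becomes
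\begin{equation}\label{eq:reg}
\E[\Phi(\omega')\mid x]\approx A_+\Phi(\omega),\qquad\E[\Phi(\omega)\mid x']\approx A_-\Phi(\omega')\qquad\text{in }L^1(\mathbb Q_y).
\end{equation}
\end{proof}

\begin{proof}[Step 4: remove the masks]
Put $X=g_b(\xi)$. By \eqref{eq:A}, the relations \eqref{eq:reg} include
\[
\E[s'\mathbf 1_{b'=j}\,\hat\xi'\mid x]\approx p_j\,t\,\hat X\quad(j\in\mathcal B),\qquad\qquad\E[t\,\hat X\mid x']\approx s'\hat\xi' .
\]
Summing the leading coordinates of the first relation over $j$ gives $\E[s'\mid x]\approx t$. Since $s'$ and $t$ are signs, $\mathbb Q_y(s'\ne t)=O(\sqrt\sigma)$. We may therefore cancel the signs. In $L^1(\mathbb Q_y)$,
\begin{equation}\label{eq:unmask}
\E[\mathbf 1_{b'=j}\mid x]\approx p_j,\qquad\E[\mathbf 1_{b'=j}(\xi'-X)\mid x]\approx0,\qquad\E[\xi'-X\mid x']\approx0 .
\end{equation}

Let $\lambda_y$ be the law of $X$ under $\mathbb Q_y$, and let $\nu^j_{y+1}$ be the law of $\xi'$ given $b'=j$. Condition on this event, which is determined by $x'$ and has probability at least $p_j/2$. By the first relation in \eqref{eq:unmask}, the conditioning changes the law of $X$ by $O(\sqrt\sigma)$ in total variation. By the other two, the conditioned pair $(X,\xi')$ has drift $O(\sqrt\sigma)$. Hence
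\begin{equation}\label{eq:each}
\Delta(\lambda_y,\nu^j_{y+1})=O(\sqrt\sigma)\qquad\text{for every coin }j .
\end{equation}

The second marginal of $\mathbb Q_y$ and the first marginal of $\mathbb Q_{y+1}$ agree up to $O(\sqrt\sigma)$. So $\lambda_{y+1}\approx\sum_jp_j(g_j)_\#\nu^j_{y+1}$ in total variation. Fix one coin $j_*$ and put $\nu_y=\nu_y^{j_*}$. By \eqref{eq:each}, every $\nu_y^j$ is within $\Delta$-distance $O(\sqrt\sigma)$ of $\nu_y$. Lemma 1(a),(c) then gives $\Delta(\K\nu_y,\lambda_y)=O(\sqrt\sigma)$. Using \eqref{eq:each} once more,
\[
\Delta(\K\nu_y,\nu_{y+1})=O(\sqrt\sigma)\qquad(y\in\mathbb Z_3).
\]
The average $\nu=(\nu_0+\nu_1+\nu_2)/3$ is carried by at most $n$ points of $\Xi$. By convexity, $\Delta(\K\nu,\nu)=O(\sqrt\sigma)$.
\end{proof}

\subsection{A good discretization gives a cheap exact machine}\label{ss:upper}

\resultlabel{Proposition 5}{exact realization at quadratic cost}
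There is $\eta_*>0$ with the following property. Suppose $\nu$ is carried by at most $n$ points of $\Xi$, and some coupling $(X,Y)$ of $\K\nu$ and $\nu$ has drift $\eta\le\eta_*$. Then $P$ has a realization with at most $60|\mathcal B|n+I+1$ states and $\sigma\le C\eta^2$. All its exit rates equal one, all its jumps are visible, and each port labels a single state.

\begin{proof}[Proof, step 1: discretize]
Replace $\mu$ by $\nu$, and $\Xi$ by the support of $\nu$, in the definitions of $\Omega,\mathcal X,m,\Sigma,\Gamma$. Denote the results by $\Omega_\nu,\mathcal X_\nu,m_\nu,\Sigma_\nu,\Gamma_\nu$. The objects $v,M_\pm,k_\pm,\ell_i,\bar v_i$ keep their original definitions.

The pieces $\Xi_a$ are disjoint and compact, so a function that is polynomial on each piece extends to a $C^2$ function on $\mathcal D$. By Lemma 1(d), each fixed polynomial $f$ satisfies
\begin{equation}\label{eq:mom}
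\int f(v)\,dm_\nu=\int f(v)\,dm+O(\eta),
\end{equation}
and $\Gamma_\nu=\operatorname{diag}(\frac38,\frac98,\frac18\Sigma_\nu)=\Gamma+O(\eta)$. We take $\eta_*$ small enough that $\|\Sigma_\nu^{-1}\|\le2\|\Sigma^{-1}\|$.

Define $K_+^\nu$ like $K_+$, except that the new point $\xi'$ is drawn from the law of $Y$ given $X=g_b(\xi)$. This kernel preserves the product measure on $\Omega_\nu$. Let $K_-^\nu$ be its time reversal, and put $E_\pm=A_\pm\Phi-K_\pm^\nu\Phi\in\mathcal H$. The only nonzero block of $E_+$ is the third, with entries $p_jt\,(0,\E[X-Y\mid X=g_b(\xi)])$. The only nonzero block of $E_-$ is the fourth, equal to $s\,(0,\E[Y-X\mid Y=\xi])$. Hence $|E_+|+|E_-|$ is uniformly bounded and has mean at most $\eta$.
\end{proof}

\begin{proof}[Step 2: pass the signal errors to the background]
Solve, by a Neumann series,
\[
\delta=|E_+|+|E_-|+\tfrac14(K_+^\nu+K_-^\nu)\delta .
\]
The solution satisfies $|E_\pm|\le\delta\le C$ and $K_\pm^\nu\delta\le4\delta$, and its mean is at most $2\eta$. Put $\tilde v=(\delta,0,\Phi)$ on the signal layer and $\tilde v=v$ on the background. Then $N(\tilde v)\ge1$. Also $\ell_i(\tilde v)\ge\ell_i(v)\ge0$, because $(1,0,0)=\frac83\int uv\,dm$ is a positive combination of points of $Z$.

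We now construct nonnegative matrices $T_\pm^\nu$ on $\mathcal X_\nu$ with
\begin{equation}\label{eq:exact}
T_\pm^\nu\tilde v=M_\pm\tilde v .
\end{equation}
Between signal states set $T_\pm^\nu=\epsilon K_\pm^\nu$. At a signal state $x$ this leaves the residual
\[
R_\pm=M_\pm\tilde v-\epsilon K_\pm^\nu\tilde v=\big(\tfrac18\delta-\epsilon K_\pm^\nu\delta,\ 0,\ \epsilon E_\pm\big),
\]
whose first coordinate is at least $\delta/16$. For a background state $x'$ put
\[
q_\pm(x,x')=v(x')^\top\Gamma_\nu^{-1}R_\pm(x).
\]
The first coordinate contributes at least $\frac12\cdot\frac83\cdot\frac{\delta}{16}=\frac\delta{12}$. By \eqref{eq:eps}, the last block contributes at most $\frac\delta{12}$ in absolute value. So $0\le q_\pm(x,x')\le C\delta(x)$. Set
\[
T_\pm^\nu(x,x')=q_\pm(x,x')\,m_\nu(x'),\qquad T_\mp^\nu(x',x)=q_\pm(x,x')\,m_\nu(x).
\]
The first formula makes \eqref{eq:exact} hold at all signal states. The second balances each new transition by its reverse.
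\end{proof}

\begin{proof}[Step 3: correct the background and the ports]
For a background state $x$ let
\[
R'_\pm(x)=M_\pm v(x)-\Gamma_\nu\Gamma^{-1}M_\pm v(x)-\sum_{x'\ \rm signal}T_\pm^\nu(x,x')\,\tilde v(x').
\]
This is $O(\eta)$ uniformly in $x$, because $\Gamma_\nu=\Gamma+O(\eta)$ and $\delta$ has mean $O(\eta)$. Between background states set
\begin{equation}\label{eq:tilt1}
T_\pm^\nu(x,x')=\big[k_\pm(x,x')+v(x')^\top\Gamma_\nu^{-1}R'_\pm(x)\big]m_\nu(x')=\big(1+O(\eta)\big)k_\pm(x,x')\,m_\nu(x').
\end{equation}
The second equality uses $k_\pm\ge1/24$. Now \eqref{eq:exact} holds at every state.

For the ports we seek entrance weights of the form
\begin{equation}\label{eq:tilt2}
\iota_i(x)=m_\nu(x)\,\ell_i(\tilde v(x))\,\big(1+\theta_i\cdot\tilde v(x)\big),\qquad\text{with}\quad\sum_x\iota_i(x)\,\tilde v(x)=\bar v_i .
\end{equation}
This is a linear system for $\theta_i\in\mathcal V$. By \eqref{eq:mom} and the bounds on $\delta$, its right side is $O(\eta)$ and its matrix is $\int\ell_i(v)vv^\top dm+O(\eta)$. By (N2), it has a solution $\theta_i=O(\eta)$. For small $\eta_*$, the correction factors in \eqref{eq:tilt1} and \eqref{eq:tilt2} are at least $1/2$.
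\end{proof}

\begin{proof}[Step 4: normalize]
Write $N_x=N(\tilde v(x))$. On $(\mathbb Z_3\times\mathcal X_\nu)\cup\{o_0,\dots,o_I\}$ define a generator $Q$ with rates
\begin{gather*}
(y,x)\to(y\pm1,x'):\ \ T_\pm^\nu(x,x')\frac{N_{x'}}{N_x},\qquad\quad
(y,x)\to o_i:\ \ \frac{\ell_i(\tilde v(x))}{N_x},\\
o_i\to(y,x):\ \ \frac{\iota_i(x)N_x}{3N(\bar v_i)} .
\end{gather*}
By \eqref{eq:total}, \eqref{eq:exact} and \eqref{eq:tilt2}, every exit rate is one. Every edge has a reverse, every state $(y,x)$ is adjacent to $o_0$, and every port has a neighbour. So $Q$ is irreducible. The factors $N_x$ cancel along any passage from port to port. By \eqref{eq:exact} and \eqref{eq:tilt2}, the passage probabilities are exactly \eqref{eq:passage}. Hence $Q$ realizes $P$. It has at most $3\cdot5\cdot4|\mathcal B|n+I+1$ states.
\end{proof}

\begin{proof}[Step 5: small forces have quadratic cost]
Give the state $(y,x)$ the weight $w=m_\nu(x)N_x^2$ and the port $o_i$ the weight $w=3N(\bar v_i)$. Detailed balance with respect to $w$ fails only through the correction factors in \eqref{eq:tilt1} and \eqref{eq:tilt2}. So on every edge $\{k,l\}$ of $Q$,
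\[
\Big|\log\frac{w_kQ_{kl}}{w_lQ_{lk}}\Big|\le C\eta .
\]
The stationary current is divergence-free, so $\pi$ may be replaced by $w$ inside the logarithm that defines $\sigma$. The total stationary flux is one. The Cauchy--Schwarz inequality and the bound $(F-F')\log(F/F')\ge2(F-F')^2/(F+F')$ now give
\[
\sigma\le C\eta\sum_{k<l}|F_{kl}-F_{lk}|\le C\eta\sqrt{\sigma/2}.
\]
Since $\sigma$ is finite, $\sigma\le C\eta^2$.
\end{proof}

\subsection{Adding a floor}\label{ss:floor}

\resultlabel{Lemma 6}{an exact shift of the profile}
Suppose $P$ is nonconstant and has a realization in which a symbol $o$ labels exactly one state. For every $\sigma_0>0$ there are a law $P'$ with two more symbols and a constant $\theta>0$ such that
\[
V_{n+2}(P')=\sigma_0+\theta\,V_n(P)\qquad\text{for all }n .
\]

\begin{proof}
We first show that, for any law with this property, the states labelled $o$ in any realization can be merged. Add their masses and fluxes, and discard the fluxes among them. The log-sum inequality shows that $\sigma$ does not increase. The entrance fluxes into the other states and the rates out of those states are unchanged. So the law of a typical excursion from $o$ is unchanged, as is the mean holding time in $o$. Both the given law and the new observed law consist of independent excursions separated by independent exponential holding times. They therefore coincide.

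Now attach two new states, with new symbols $o',o''$, to the single state $o$. Let the three form a ring with rate $2\lambda$ in one direction and $\lambda$ in the other. The observed law $P'$ depends only on $P$ and $\lambda$. Let $p_o$ be the probability of $o$ under $P$, and put $\theta=1/(1+2p_o)$. All old masses and fluxes are multiplied by $\theta$, and the ring produces entropy $3\theta p_o\lambda\log2$. Choose $\lambda$ to make this equal to $\sigma_0$. This proves the inequality ``$\le$''.

Conversely, take a realization of $P'$ and merge the states of each of $o,o',o''$ in turn. The masses of these three states and the fluxes between symbols are observable. So the ring has the prescribed rates, and $o',o''$ have no neighbours outside it. Deleting them leaves the other excursions from $o$, and their starting rates, unchanged. The remaining chain realizes $P$, and its fluxes are divided by $\theta$. This proves ``$\ge$''.
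\end{proof}

\section{Sources of the methods and relation to prior work}

All arguments above are analytic, and none depends on computation. The quantities $V_n$ and $G_\kappa$, the three scenarios, and the conditional conversion of a size exponent into a price exponent are from \cite{Az}. Our comparison of forward and backward predictions in Proposition 4 is a relative of the reversible companion used there. That paper also reports a companion work with a total-variation bound and with laws that have completely monotone sojourn times but no finite reversible realization. We know this work only through \cite{Az}, which describes the zero-price limit of such laws as open.

In \cite{AzRelax}, Aznagulov exhibits a reversible design problem whose optimum is approached only through a continuous distribution. He obtains sharp leading constants, which we do not. He also uses the saturation of a second moment on a circle. Forcing discrete values through second moments is familiar from completely positive programming \cite{Burer}. Lemma 3 adds the property that each test vanishes on at most one cell, which is what allows the correction of the ports at quadratic cost.

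Representing hidden states by vectors in an invariant cone goes back to Heller \cite{Heller}. Contracting random recursions are surveyed in \cite{DF}. The volume bounds on $W_2$ are standard in quantization theory \cite{GL}, and mean-preserving rounding is the basis of dual quantization \cite{PW}. Storing an infinite schedule in the Cantor digits of one real parameter is a device from analog computation \cite{SS}.

Two results in other settings are close in outlook. Marzen and Crutchfield relate the number of states needed for approximate prediction to a fractal dimension \cite{MC}. Vereshchagin and Vit\'anyi show that Kolmogorov's structure function, another trade-off between model size and fit, takes essentially every admissible shape \cite{VV}.

What we claim as new is the two-sided comparison of Theorem A and the profiles derived from it. As far as we know, these are the first laws with a divergent optimal architecture for which the order of $V_n-V_\infty$ has been determined.

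\begin{thebibliography}{99}

\bibitem{Az} M. Aznagulov, Thermodynamic realizability of hidden Markov processes: attainment, observable certificates, an architecture-independent floor, and the price of architecture, arXiv:2609.14623v2 (2026).

\bibitem{Ehrich} J. Ehrich, Tightest bound on hidden entropy production from partially observed dynamics, \emph{J. Stat. Mech.} (2021) 083214.

\bibitem{SD} D. J. Skinner and J. Dunkel, Estimating entropy production from waiting time distributions, \emph{Phys. Rev. Lett.} 127 (2021) 198101.

\bibitem{NGB} E. Nitzan, A. Ghosal and G. Bisker, Universal bounds on entropy production inferred from observed statistics, \emph{Phys. Rev. Research} 5 (2023) 043251.

\bibitem{OKW} J. A. Owen, A. Kolchinsky and D. H. Wolpert, Number of hidden states needed to physically implement a given conditional distribution, \emph{New J. Phys.} 21 (2019) 013022.

\bibitem{AzRelax} M. Aznagulov, How many states does an exact relaxation model need? Sharp state complexity and geometric obstructions for reversible chains, arXiv:2611.27406 (2026).

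\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, Kantorovich duality for general transport costs and applications, \emph{J. Funct. Anal.} 273 (2017) 3327--3405.

\bibitem{Hoffman} A. J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Natl. Bur. Stand.} 49 (1952) 263--265.

\bibitem{Seifert} U. Seifert, Stochastic thermodynamics, fluctuation theorems and molecular machines, \emph{Rep. Prog. Phys.} 75 (2012) 126001.

\bibitem{Burer} S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, \emph{Math. Program.} 120 (2009) 479--495.

\bibitem{Heller} A. Heller, On stochastic processes derived from Markov chains, \emph{Ann. Math. Statist.} 36 (1965) 1286--1291.

\bibitem{DF} P. Diaconis and D. Freedman, Iterated random functions, \emph{SIAM Rev.} 41 (1999) 45--76.

\bibitem{GL} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Mathematics 1730, Springer, 2000.

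\bibitem{PW} G. Pag\`es and B. Wilbertz, Intrinsic stationarity for vector quantization: foundation of dual quantization, \emph{SIAM J. Numer. Anal.} 50 (2012) 747--780.

\bibitem{SS} H. T. Siegelmann and E. D. Sontag, Analog computation via neural networks, \emph{Theoret. Comput. Sci.} 131 (1994) 331--360.

\bibitem{MC} S. E. Marzen and J. P. Crutchfield, Nearly maximally predictive features and their dimensions, \emph{Phys. Rev. E} 95 (2017) 051301(R).

\bibitem{VV} N. K. Vereshchagin and P. M. B. Vit\'anyi, Kolmogorov's structure functions and model selection, \emph{IEEE Trans. Inform. Theory} 50 (2004) 3265--3290.

\end{thebibliography}

\end{document}
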